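# Collusion-Proof and Budget-Balanced Implementation from One Secure Average of Independent Quantized Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one secure averaging step suffices to implement a socially optimal decision among rational agents who may collude. The agents are risk neutral, their costs are affine in private type vectors, and the types are independent with known, finitely supported distributions. The cost model includes average consensus and every decision problem with finitely many outcomes. We construct taxes that depend only on an agent's own report and the sum of all reports. They balance the budget exactly, give no coalition an expected gain, and fix each honest agent's expected cost whatever the others report. For integer types, they can be settled on masked data without verifying any input. These taxes may be large, and for some priors they must grow superlinearly. When costs are uniformly Lipschitz in the type, a second construction has prices bounded independently of the number of agents and is exact for Gaussian types. Finally, we consider regular scalar tasks with at least three agents. Such a mechanism, revealing only the decision, exists for all finitely supported priors if and only if the task is averaging after a change of variables.

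## I. Introduction

Averaging is among the simplest computations that a multi-agent system can perform privately. Random masks exchanged between neighbors cancel in a sum, so the sum can be published while its terms stay hidden [1], [2]. The same masks hide manipulation. Self-interested agents therefore need incentives, and the payments that provide them can disclose what the masks were meant to protect [3].

Teranishi, Kogiso, and Tanaka [4] combined encrypted consensus with the Groves-type taxes of [5]. They left open budget balance, individual rationality, and the extension to other cooperative tasks. Their adversaries may pool information but may not optimize jointly. Moreover, in the limit each agent's total cost equals the social cost, so the tax reveals the sample variance along with the average.

Some of these issues have been resolved separately. Ma and Kumar [6] avoid a deficit for linear-quadratic agents under a market power condition. Chen and Wang [7] obtain budget balance and approximate unilateral truthfulness in distributed learning. For independent types, the expected externality mechanism [8] balances the budget but is vulnerable to collusion.

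The strongest incentive results known to us are those of Safronov [9] and Csóka [10], [11]. Their mechanisms balance the budget and guarantee each truthful agent an expected payoff, which makes collusion unprofitable. However, they process the reports one at a time, or average over all orders as in the Shapley value. The resulting taxes depend on partial sums and generally disclose more than the total (Section VII). Encryption cannot remove this leak, because an agent learns its own tax. Added noise only reduces it, at the price of larger net payments.

This study shows that the same incentive properties can be obtained from the sum alone. For risk-neutral agents with independent types, the contributions are as follows.

1. For every task with costs affine in the types and all finitely supported priors, we construct an efficient, budget-balanced, collusion-proof mechanism whose taxes use only the own report and the sum (Theorem 1). It is ex ante individually rational and extends to finite-horizon control with finitely many inputs.
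2. We show that such taxes cannot always have linear growth. For costs uniformly Lipschitz in the type, we give bounded prices whose guarantees are exact for Gaussian types and approximate under a third-moment condition (Theorem 2).
3. For integer types, we give a masking protocol in which every deviation amounts to a misreport and each payment can be checked by its recipient (Theorem 3).
4. For regular scalar tasks with at least three agents, we prove a converse. Only averaging admits balanced, guaranteed taxes that reveal just the decision, for all finitely supported priors (Theorem 4).

Unlike the ex-post equilibrium in [4], our solution concept is Bayesian. Without a prior, efficiency and collusion-proofness are in general incompatible [12].

Section II states the problem, and Section III reduces it to two functional equations. Section IV solves them. Section V presents the protocol, Section VI proves the converse, and Section VII gives examples. Section VIII concludes.

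## II. Problem Setting

Agents $V=\{1,\dots,N\}$ and a supervisor must choose a decision $x\in X$. Agent $i$ has a private type $\theta_i\in\mathbb R^m$ and cost

$$v_i(x;\theta_i)=\langle\theta_i,\alpha(x)\rangle+\beta_i(x),\tag{1}$$

where $\alpha$ and $\beta_i$ are public. Terms independent of $x$ do not affect incentives and are omitted. With $S=\sum_i\theta_i$, the optimal social cost is $\Phi(S)$, where

$$\Phi(s)=\min_{x\in X}\Big\{\langle s,\alpha(x)\rangle+\sum_i\beta_i(x)\Big\}.$$

We assume that a minimizer $d(s)$ exists for every $s\in\mathbb R^m$, with $\alpha\circ d$ and $\beta_i\circ d$ Borel. No convexity is assumed.

Average consensus, with cost $(x-\theta_i)^2$, is the case $\alpha(x)=-2x$, $\beta_i(x)=x^2$. Every problem with finite $X$ also has the form (1): let $\theta_i$ list the costs of agent $i$, and let $\alpha(x)$ be the $x$th unit vector. Then $S$ is the social cost function.

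**Assumption 1.** The types are independent, and their distributions (priors) are public. Agents are risk neutral. Before reporting, a coalition knows only the priors of the outsiders' types.

*a) Computation model:* Agents have private links to their neighbors and to the supervisor. The supervisor collects messages until a deadline, announces their sum, and applies the decision. Payments are enforced by contract, as in [4]. Here they may also be made between neighbors, based on the messages recorded on their link.

*b) Security model:* A coalition of any size may share types, make side payments, and send arbitrary messages. The incentive results assume that the supervisor follows the protocol. The privacy results also allow it to join the coalition.

## III. Mechanism Design and Cost Splitting

### A. Mechanism design

Agent $i$ reports any $\hat\theta_i\in\mathbb R^m$, possibly outside the support of its prior. A mechanism applies the efficient decision $d(\hat S)$, where $\hat S=\sum_i\hat\theta_i$, and charges taxes $t_i(\hat\theta)$. The total cost of agent $i$ is $u_i=v_i(d(\hat S);\theta_i)+t_i(\hat\theta)$.

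**Definition 1.** A mechanism is *budget balanced* if $\sum_it_i(\hat\theta)=0$ for all $\hat\theta$. It is *sum-only* if each $t_i$ is a function of $(\hat\theta_i,\hat S)$. It is *affine* if

$$t_i(\hat\theta)=\langle\lambda(\hat S),\hat\theta_i\rangle+\mu_i(\hat S)\tag{2}$$

with a common price $\lambda$. An affine mechanism is sum-only.

**Definition 2** (Guarantee [9], [10]). A mechanism *guarantees $c_i$ within $\varepsilon_i$* if $|\mathbb E_{\theta_i}u_i-c_i|\le\varepsilon_i$ for all $\hat\theta_{-i}$ when agent $i$ is truthful. The guarantee is *exact* if $\varepsilon_i=0$.

**Definition 3.** A mechanism is *collusion-proof* if, for every $C\subseteq V$ and every $\theta_C$, the report $\hat\theta_C=\theta_C$ minimizes $\mathbb E\sum_{i\in C}u_i$. The expectation is over the types of the outsiders, who are truthful.

Singleton coalitions give Bayesian incentive compatibility. A guarantee also protects against irrational attackers. They can distort the decision, but honest agents are compensated in expectation.

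### B. Splits

For a function $g$ on $\mathbb R^m$, let $(P_ig)(s)=\mathbb E\,g(s+\theta_i)$. For $\mathbb R^m$-valued $g$, let

$$(D_ig)(s)=\mathbb E\langle\theta_i,g(s+\theta_i)\rangle,\qquad (Jg)(s)=\langle s,g(s)\rangle .$$

Write $P=\prod_iP_i$ and $P_{-i}=\prod_{j\ne i}P_j$.

**Definition 4.** A *split* of $\Phi$ with errors $\varepsilon_i$ consists of a constant $\kappa$ and Borel functions $\Lambda:\mathbb R^m\to\mathbb R^m$, $M_i:\mathbb R^m\to\mathbb R$ such that, everywhere,

$$J\Lambda+\sum_iM_i=\Phi-\kappa,\tag{3}$$

$$|D_i\Lambda+P_iM_i|\le\varepsilon_i\quad(i\in V).\tag{4}$$

**Lemma 1.** Given a split and numbers $c_i$ with $\sum_ic_i=\kappa$, the taxes

$$t_i(\hat\theta)=c_i+\langle\Lambda(\hat S),\hat\theta_i\rangle+M_i(\hat S)-v_i(d(\hat S);\hat\theta_i)\tag{5}$$

are affine and budget balanced, and guarantee $c_i$ within $\varepsilon_i$. A coalition $C$ gains at most $2\sum_{j\notin C}\varepsilon_j$ in expectation.

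*Proof.* The form (2) holds with $\lambda=\Lambda-\alpha\circ d$. By (3), the taxes sum to $\kappa+(\Phi(\hat S)-\kappa)-\Phi(\hat S)=0$.

Suppose agent $i$ is truthful and the other reports sum to $y$. Then

$$u_i=c_i+\langle\Lambda(y+\theta_i),\theta_i\rangle+M_i(y+\theta_i),\tag{6}$$

whose mean is $c_i+(D_i\Lambda+P_iM_i)(y)$.

The last step follows [9], [10]. Budget balance gives

$$\sum_{i\in C}u_i=\sum_{i\in V}v_i(d(\hat S);\theta_i)-\sum_{j\notin C}u_j\ \ge\ \Phi(S)-\sum_{j\notin C}u_j,$$

with equality when $C$ is truthful. By independence, $\mathbb Eu_j$ is within $\varepsilon_j$ of $c_j$ for each $j\notin C$, whatever $C$ reports. ∎

The negative results use the following standard fact.

**Lemma 2.** Let $N\ge3$, and let $g_1,\dots,g_N$ be real functions on $\mathbb Z$, or continuous functions on $\mathbb R$. If $\sum_ig_i(p_i)$ is constant on the set $\{\sum_ip_i=s\}$, then $g_i(p)=\ell p+g_i(0)$ with a common $\ell$.

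*Proof.* After shifts, assume $s=0$ and $g_i(0)=0$. Then $g_i(p)=-g_j(-p)$ for $i\ne j$. As $N\ge3$, all $g_i$ equal one odd function $g$. The point $(p,p',-p-p',0,\dots,0)$ shows that $g$ is additive, hence linear. ∎

## IV. Mechanisms Computed from One Average

### A. Exact implementation

**Theorem 1.** Consider any task (1) under Assumption 1, with finitely supported priors. Let $c_1,\dots,c_N$ be any numbers with sum $\mathbb E\Phi(S)$. There is an affine, budget-balanced, collusion-proof mechanism that exactly guarantees $c_i$ to every agent $i$.

The construction averages $\Phi$ over the priors, prices the averaged function, and then undoes the averaging. The next lemma shows why one price serves all agents.

**Lemma 3.** Let the priors be finitely supported. Let $\mathcal F$ be a vector space of functions on $\mathbb R^m$ that is closed under translations and under multiplication by coordinates. Suppose each $P_i$ is a bijection of $\mathcal F$. If $\Psi\in\mathcal F$ and $\Gamma\in\mathcal F^m$ satisfy $J\Gamma=P\Psi$, then

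$$\Lambda=P^{-1}\Gamma,\qquad M_i=-P_i^{-1}D_i\Lambda\tag{7}$$

satisfy $J\Lambda+\sum_iM_i=\Psi$ and $D_i\Lambda+P_iM_i=0$.

*Proof.* The second identity holds by definition. By independence,

$$(PJ\Lambda)(s)=\mathbb E\Big\langle s+\sum_i\theta_i,\ \Lambda(s+S)\Big\rangle=(JP\Lambda)(s)+\sum_i(P_{-i}D_i\Lambda)(s).$$

Also $PM_i=-P_{-i}D_i\Lambda$. Adding these identities gives

$$P\Big(J\Lambda+\sum_iM_i\Big)=JP\Lambda=J\Gamma=P\Psi .$$

Both $J\Lambda+\sum_iM_i$ and $\Psi$ lie in $\mathcal F$, where $P$ is injective. ∎

Whenever $\mathbb E\Psi(S)=(P\Psi)(0)=0$, the equation $J\Gamma=P\Psi$ has the solution

$$\Gamma(s)=\frac{(P\Psi)(s)}{|s|^2}\,s\quad(s\neq0),\qquad\Gamma(0)=0.\tag{8}$$

The remaining difficulty is that $P$ is generally not injective on the space of all functions. We cut $\Phi$ into two pieces and use a different inverse on each.

*Proof of Theorem 1.* Choose $\zeta\ne0$ such that $\langle\zeta,\cdot\rangle$ is injective on each support. Call $\langle\zeta,s\rangle$ the level of $s$. Let $\mathcal F_\zeta$ consist of the Borel functions that vanish above some level. This space is closed under translations and under multiplication by Borel functions.

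We show that $P_i$ is a bijection of $\mathcal F_\zeta$. Let $a_i$ be the support point of lowest level, and let $\pi_i>0$ be its probability. With $(\mathsf T_ag)(s)=g(s+a)$, we have

$$P_i=\pi_i\mathsf T_{a_i}(I+K_i),$$

where $K_i$ is a finite linear combination of translations by vectors of level at least some $\delta>0$. If $g$ vanishes above level $b$, then $K_i^ng$ vanishes above level $b-n\delta$. Hence $\sum_{n\ge0}(-K_i)^ng$ is a finite sum at each point and belongs to $\mathcal F_\zeta$. By telescoping, this series is a two-sided inverse of $I+K_i$. The same argument applies to $\mathcal F_{-\zeta}$.

Put $\kappa=\mathbb E\Phi(S)$, and let $b$ exceed every level in the support of $S$. Define

$$\Psi_1=(\Phi-\kappa)\,\mathbf 1\{\langle\zeta,\cdot\rangle\le b\},\qquad\Psi_2=\Phi-\kappa-\Psi_1 .$$

Then $\Psi_1\in\mathcal F_\zeta$ and $\Psi_2\in\mathcal F_{-\zeta}$. Since $\Psi_2(S)=0$ almost surely, $\mathbb E\Psi_1(S)=\mathbb E\Psi_2(S)=0$.

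Apply (8) and Lemma 3 to each piece in its own space, and add the two solutions. The result satisfies (3) and (4) with all $\varepsilon_i=0$. Lemma 1 completes the proof. ∎

The proof is constructive: each value of $\Lambda$ or $M_i$ is an explicit finite linear combination of values of $\Phi$.

**Remark 1.** For any fallback decision $x_0$, we have $\mathbb E\Phi(S)\le\sum_i\mathbb Ev_i(x_0;\theta_i)$. One can therefore choose $c_i\le\mathbb Ev_i(x_0;\theta_i)$ for all $i$. Joining before the types are drawn is then individually rational, even if all other agents are malicious. Participation after the types are drawn cannot be ensured in general [13]. The condition $u_i\le0$ in [4] is incompatible with budget balance whenever the social cost is positive.

**Remark 2.** The equation $J\Gamma=P\Psi$ is the cost-recovery property of Aumann–Shapley prices [14]. Conjugating multiplication by $P$ is the device behind Appell polynomials and Wick products [15]. To our knowledge, their use to obtain sum-only guarantees is new.

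### B. Finite-horizon control

At stages $k=1,\dots,n$, agent $i$ observes and reports $\theta_i(k)$, and an input $x(k)$ is then chosen from a finite set. All $\theta_i(k)$ are independent and finitely supported. With $x=(x(1),\dots,x(n))$, the cost is

$$v_i=\sum_k\langle\theta_i(k),\alpha_k(x)\rangle+\beta_i(x).$$

This covers agents $\xi_i(k+1)=A\xi_i(k)+Bx(k)+\theta_i(k)$ with known initial states, a common quadratic state cost, and arbitrary public input costs. A deviating coalition may use the entire past and its own current types.

**Corollary 1.** An optimal causal policy can be implemented with budget-balanced taxes that are affine in the own reports, with coefficients depending only on the stage sums. Each truthful agent has the same expected total cost under all strategies of the others. No coalition can lower its ex ante expected total cost.

*Proof.* The social cost depends on the types only through the independent sums $S(k)$. Backward induction thus gives an optimal policy that uses only these sums and is defined for all their values.

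Let $\Phi_k(s_1,\dots,s_k)$ be the expected social cost of this policy when the first $k$ sums are $s_1,\dots,s_k$. Then

$$\Phi_{k-1}(s_1,\dots,s_{k-1})=\mathbb E\,\Phi_k(s_1,\dots,s_{k-1},S(k)).$$

The split in Theorem 1 exists for any Borel function. Apply it to the last argument of $\Phi_k$, and let $U_{i,k}=\langle\Lambda,\hat\theta_i(k)\rangle+M_i$ be the resulting shares at the reported sums. Choose $c_i$ with sum $\Phi_0$, and charge agent $i$ the amount $c_i+\sum_kU_{i,k}$ minus its reported cost.

Since $\sum_iU_{i,k}=\Phi_k-\Phi_{k-1}$ and the reported costs sum to $\Phi_n$, the taxes sum to zero. For a truthful agent, $U_{i,k}$ has mean zero given the past and the other current reports, so $\mathbb Eu_i=c_i$. Any deviation induces a causal policy, whose expected social cost is at least $\Phi_0$. Hence $\mathbb E\sum_{i\in C}u_i\ge\sum_{i\in C}c_i$. ∎

### C. Size of the taxes

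Theorem 1 gives no bound on the taxes. For integer types, their growth is tied to the zeros of $\hat f_i(\omega)=\mathbb Ee^{\mathrm i\langle\omega,\theta_i\rangle}$. Note that $|\alpha|\le L$ makes $\Phi$ Lipschitz with constant $L$.

**Proposition 1.** Let the priors be finitely supported in $\mathbb Z^m$.

(i) If $|\alpha|\le L$ and no $\hat f_i$ has a real zero, there is an exact split with $\Lambda$ and $M_i$ bounded. The bound may depend on $N$ and the priors.

(ii) Let $m=1$ and $N\ge3$. Suppose the agents have a common prior $f$ with $\hat f(\omega_0)=0$ for some $\omega_0\in(0,\pi)$. Then, for some integer $b$, the task $X=\{0,1\}$, $v_i=(\theta_i-b/N)x$ has no sum-only, budget-balanced mechanism with exact guarantees and $t_i=O(1+|\hat\theta_i|+|\hat S|)$.

*Proof.* (i) The Fourier coefficients of the smooth periodic function $1/\hat f_i$ decay faster than any power. The corresponding series of translations inverts $P_i$ on Borel functions of polynomial growth, and it preserves boundedness. For $\Psi=\Phi-\mathbb E\Phi(S)$, formula (8) gives $|\Gamma|\le L$. The functions (7) are therefore bounded.

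(ii) Here $\Phi_b(s)=\min\{0,s-b\}$. Suppose such a mechanism exists for a given $b$, and restrict it to integer reports. For each fixed sum, apply Lemma 2 to the functions $v_i+t_i-c_i$ of the own truthful report. This gives an exact split on $\mathbb Z$ with $\Lambda(s),M_i(s)=O(1+|s|)$.

For integer $s$, define

$$w_n(s)=\int_{\omega_0}^{2\pi-\omega_0}\hat f(\omega)^ne^{-\mathrm i\omega s}\,d\omega .$$

The function $\hat f$ vanishes at both endpoints. Integration by parts gives $w_n(s)=O(|s|^{-n-1})$ and the second of the identities

$$w_N(s)=\sum_af(a)w_{N-1}(s-a),\qquad s\,w_N(s)=N\sum_aaf(a)w_{N-1}(s-a).$$

Multiply (3) by $w_N(s)$ and sum over $s$. All series converge absolutely because $N\ge3$, and we obtain

$$\sum_sw_N(s)(\Phi_b(s)-\kappa)=\sum_i\sum_yw_{N-1}(y)(D_i\Lambda+P_iM_i)(y)=0 .$$

The numbers $w_N(s)/2\pi$ are the Fourier coefficients of a continuous periodic function that vanishes at $0$ but not identically. Thus $\sum_sw_N(s)=0$ and $w_N\not\equiv0$. It follows that $\sum_sw_N(s)\Phi_b(s)=0$.

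On $\mathbb Z$ we have $\Phi_{b+1}-2\Phi_b+\Phi_{b-1}=-\mathbf 1_{\{b\}}$. If a mechanism existed for every $b$, we would get $w_N\equiv0$, a contradiction. ∎

Part (ii) applies, for example, to the uniform prior on three consecutive integers. Exact guarantees and moderate taxes therefore cannot both be had for all priors. They can for Gaussian priors.

**Theorem 2.** Under Assumption 1, let $|\alpha|\le L$. Suppose that $\rho_i=(\mathbb E|\theta_i-\mathbb E\theta_i|^3)^{1/3}$ is finite and that the covariance of $S$ has least eigenvalue $\sigma^2>0$. There are constants $c_i$ and an affine, budget-balanced mechanism, using only the means and covariances of the priors, with the following properties.

(i) The price satisfies $|\lambda|\le2L$. Whatever the others report, a truthful agent has $|u_i-c_i|\le L(|\theta_i-\mathbb E\theta_i|+\rho_i)$.

(ii) The mechanism guarantees $c_i$ exactly if $\theta_i$ is Gaussian, and otherwise within

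$$\varepsilon_i=\frac{4L\rho_i^3}{\sigma^2}\Big(1+\ln^+\frac{\sigma}{\rho_i}\Big).$$

In particular, it is collusion-proof when all types are Gaussian.

The proof uses the Ornstein–Uhlenbeck solution of Stein's equation [16]. Logarithmic estimates of this kind are known in Stein's method [17].

*Proof.* Absorb the means into the $\beta_i$, so that $\mathbb E\theta_i=0$. Let $Q_i$ be the covariance of $\theta_i$, let $Q=\sum_iQ_i$, and let $Z\sim\mathcal N(0,Q)$. For $\tau\in[0,1)$, put $\nu=\sqrt{1-\tau^2}$ and

$$g_\tau(s)=\mathbb E\,\nabla\Phi(\tau s+\nu Z).$$

The gradient exists almost everywhere, and $|g_\tau|\le L$. Differentiating the Gaussian density gives the Jacobian

$$\nabla g_\tau(s)=\frac\tau\nu\,\mathbb E\big[\nabla\Phi(\tau s+\nu Z)\,(Q^{-1}Z)^\top\big].\tag{9}$$

Its operator norm is at most $L\tau/(\nu\sigma)$. A second differentiation in unit directions produces a centered product of two Gaussians, each of variance at most $\sigma^{-2}$. Such a product has variance at most $2\sigma^{-4}$. Hence $\nabla g_\tau$ is Lipschitz with constant $\sqrt2L\tau^2/(\nu\sigma)^2$.

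Define

$$\Lambda=\int_0^1g_\tau\,d\tau,\qquad M_i=-\int_0^1\operatorname{tr}(\nabla g_\tau\,Q_i)\,d\tau,\qquad\kappa=\mathbb E\Phi(Z).$$

By (9),

$$\frac{\partial}{\partial\tau}\mathbb E\Phi(\tau s+\nu Z)=\langle s,g_\tau(s)\rangle-\operatorname{tr}(\nabla g_\tau(s)Q).$$

Integration over $\tau$ gives (3). We use the taxes (5).

Clearly $|\Lambda|\le L$. Since $Q_i\preceq Q$,

$$\mathbb E|Q_iQ^{-1}Z|^2=\operatorname{tr}(Q_iQ^{-1}Q_i)\le\operatorname{tr}Q_i\le\rho_i^2 .$$

Together with (9) and $\int_0^1(\tau/\nu)\,d\tau=1$, this gives $|M_i|\le L\rho_i$. Part (i) follows from (6).

For (ii), fix $y$. We have $(D_i\Lambda+P_iM_i)(y)=\int_0^1\Delta_\tau\,d\tau$, where

$$\Delta_\tau=\mathbb E\big[\langle\theta_i,g_\tau(y+\theta_i)\rangle-\operatorname{tr}(\nabla g_\tau(y+\theta_i)Q_i)\big].$$

For Gaussian $\theta_i$, integration by parts gives $\Delta_\tau=0$.

In general, let $\theta_i'$ be an independent copy of $\theta_i$, and let $U$ be independent and uniform on $[0,1]$. Put $A(z)=\nabla g_\tau(y+z)-\nabla g_\tau(y)$. Since $\mathbb E\theta_i=0$,

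$$\Delta_\tau=\mathbb E\big[\langle\theta_i,A(U\theta_i)\theta_i\rangle-\langle\theta_i',A(\theta_i)\theta_i'\rangle\big].$$

The norm bound and the Lipschitz bound on $\nabla g_\tau$ yield

$$|\Delta_\tau|\le\frac{4L\rho_i^3}{\sigma^2}\,\frac\tau\nu\,\min\Big\{\frac\sigma{\rho_i},\frac1\nu\Big\}.$$

Substituting $(\tau/\nu)\,d\tau=-d\nu$ and integrating gives $\varepsilon_i$. ∎

For fixed $L$ and a fixed common prior, $\varepsilon_i=O(N^{-1}\log N)$. The resulting $O(\log N)$ bound on a coalition's total gain is informative only for large coalitions.

## V. Distributed Mechanism on Masked Data

A supervisor that sees the tax (2) learns about the report. Because the tax is affine with a common price, it can instead be paid in pieces that correspond to the masks.

Let the types lie in $\mathbb Z^m$. Each link $e$ has a sender and a receiver. For vectors $r=(r_e)$, let $(\operatorname{div}r)_i$ be the sum sent by agent $i$ minus the sum it receives.

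**Protocol 1** (Masked averaging and settlement).

1. On each link $e$, the sender draws $r_e$ uniformly from $\{0,\dots,R-1\}^m$ and sends it to the receiver.
2. Agent $i$ sends $z_i=\theta_i-(\operatorname{div}r)_i$ to the supervisor.
3. The supervisor announces $\hat S=\sum_iz_i$ and applies $d(\hat S)$.
4. On each link $e$, the sender pays the receiver $\langle\lambda(\hat S),r_e\rangle$.
5. Agent $i$ pays the supervisor $\langle\lambda(\hat S),z_i\rangle+\mu_i(\hat S)$.

A missing or non-integer message counts as zero. Steps 1–3 are standard masking [1], [2]. Both parties to each payment can compute it from data they already hold.

**Theorem 3.** Run Protocol 1 with an affine, budget-balanced mechanism. Let a coalition $C$ deviate arbitrarily, and let $H=V\setminus C$.

(i) If the supervisor follows the protocol, its account nets to zero. The decision and net payments are those of the mechanism at $(\hat\theta_C,\theta_H)$, for a report $\hat\theta_C$ independent of $\theta_H$. Guarantees and collusion-proofness therefore carry over to the protocol. The coalition's view depends on $\theta_H$ only through its sum.

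(ii) Suppose the supervisor joins the coalition and the links within $H$ connect $H$, ignoring directions. For profiles $\theta_H,\theta_H'$ with the same sum, the views are within total variation distance $N\|\theta_H-\theta_H'\|_1/R$.

*Proof.* (i) Define $\hat\theta_i=z_i+(\operatorname{div}r)_i$ from the recorded messages. Then $\sum_i\hat\theta_i=\hat S$, and $\hat\theta_i=\theta_i$ for $i\in H$. The net payment of agent $i$ is (2). The supervisor receives $\langle\lambda(\hat S),\hat S\rangle+\sum_i\mu_i(\hat S)=\sum_it_i=0$.

Before the deadline, the coalition receives only masks, which are independent of $\theta_H$. Afterwards it receives only $\hat S$ and payments that it can compute.

(ii) Let $r^H$ collect the masks on links within $H$. The view is a function of $\theta_H-\operatorname{div}r^H$ and of data independent of $(\theta_H,r^H)$.

Since the sums agree, a spanning tree of $H$ carries an integer flow $\varphi$ with $\operatorname{div}\varphi=\theta_H-\theta_H'$. Each tree edge carries a partial sum of these differences, so $\|\varphi\|_1\le N\|\theta_H-\theta_H'\|_1$. Now

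$$\theta_H'-\operatorname{div}r^H=\theta_H-\operatorname{div}(r^H+\varphi),$$

and the laws of $r^H$ and $r^H+\varphi$ are within distance $\|\varphi\|_1/R$. ∎

A simulator that knows the sum can thus run the protocol on any profile with that sum. For bounded types, the error is exponentially small in the bit length of the masks. Gross payments grow with $R$, but net taxes do not depend on it. No preprocessing or input verification is needed.

## VI. Necessity of Averaging

When $d$ is one-to-one, a sum-only mechanism reveals only the decision. We now ask whether tasks outside the form (1) can have this property.

Let $x,\theta_i\in\mathbb R$, and write $p_i=\partial_xv_i$ and $q_i=\partial_{\theta_i}p_i$. Call the task *regular* if:

- each $v_i$ is $C^3$, with $\partial_xp_i>0$ and $q_i<0$;
- each map $p_i(x,\cdot)$ is onto $\mathbb R$;
- the social cost has a minimizer $d(\theta)$ for every $\theta$.

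Definitions 1 and 2 of budget balance and guarantees apply with the decision $d(\hat\theta)$. Taxes *reveal only the decision* if $t_i=T_i(\hat\theta_i,d(\hat\theta))$, with $T_i$ continuous in its first argument.

**Theorem 4.** For a regular task with $N\ge3$, the following are equivalent.

(a) For all independent finitely supported priors, there are budget-balanced taxes with exact guarantees that reveal only the decision.

(b) The costs have the form $v_i(x;\theta_i)=\phi_i(\theta_i)\alpha(x)+\beta_i(x)+\gamma_i(\theta_i)$ with $C^1$ functions. In particular, the decision is a function of the average of the $\phi_i(\theta_i)$.

*Proof.* Assume (b). Since $q_i=\phi_i'\alpha'\ne0$, the first-order condition gives

$$\sum_i\phi_i(\theta_i)=-\sum_i\beta_i'(d)/\alpha'(d).$$

The decision thus determines the sum. Each $\phi_i$ is onto $\mathbb R$, and Theorem 1 applied to the types $\phi_i(\theta_i)$ gives (a).

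Assume (a). The decision is the unique solution of $\sum_ip_i(x,\theta_i)=0$, and $\partial_id=-q_i/\sum_j\partial_xp_j>0$. Any single agent can move the decision to any value.

*Step 1: Form of the taxes.* Fix $x$ and use $p_i(x,\theta_i)$ as the coordinate of agent $i$. Budget balance and Lemma 2 show that any taxes as in (a) satisfy

$$T_i(\theta_i,x)=\ell(x)p_i(x,\theta_i)+\mu_i(x),\qquad\sum_i\mu_i(x)=0.\tag{10}$$

*Step 2: Choice of priors.* Put $\chi_i=\partial_xq_i/q_i$. Suppose that $\chi_k(x^0,\theta_k^0)\ne\chi_l(x^0,\theta_l^0)$ for some $k\ne l$ and some arguments. Take $j\notin\{k,l\}$, and complete these types to a profile $\theta^0$ with $d(\theta^0)=x^0$. Then

$$\partial_j\ln\frac{\partial_kd}{\partial_ld}=(\chi_k-\chi_l)\,\partial_jd\ne0\tag{11}$$

on an open box around $\theta^0$.

Let $a=\theta_j^0$, and take $b>a$ inside the box. Let $d_a$ and $d_b$ be the decisions at $\theta_j=a$ and $\theta_j=b$. We view them as functions of $(\theta_k,\theta_l)$ in the box, with all remaining types fixed at $\theta^0$. Their ranges are open intervals $I_a$ and $I_b$. Denote their values at $(\theta_k^0,\theta_l^0)$ by $x_a<x_b$. By continuity, we can take $b$ so close to $a$ that $[x_a,x_b]\subset I_a\cap I_b$.

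Give agent $j$ the uniform prior on $\{a,b\}$, and give each other agent the point mass at $\theta_i^0$. Take taxes as in (a), and put $F_i(\theta_i,x)=v_i(x;\theta_i)+T_i(\theta_i,x)$.

*Step 3: The guarantees.* For $i\ne j$, the guarantee says that $F_i(\theta_i^0,x)=c_i$ for all $x$. Let $W_z(x)=v_j(x;z)+\sum_{i\ne j}v_i(x;\theta_i^0)$. Summing over the agents and using (10) gives

$$F_j(z,x)=W_z(x)+\ell(x)W_z'(x)-\sum_{i\ne j}c_i .\tag{12}$$

The guarantee of agent $j$ says that $F_j(a,d_a)+F_j(b,d_b)=2c_j$. By (11), the map $(\theta_k,\theta_l)\mapsto(d_a,d_b)$ has nonzero Jacobian, so its image is open. The two arguments can therefore be varied separately. Hence $F_j(a,\cdot)$ is locally constant, and thus constant, on $I_a$. The same holds for $F_j(b,\cdot)$ on $I_b$.

*Step 4: Contradiction.* For $z\in\{a,b\}$, the strictly convex function $W_z$ is minimized at $x_z$. Evaluating (12) there identifies the constant:

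$$W_z(x)+\ell(x)W_z'(x)=W_z(x_z)\qquad(x_a\le x\le x_b).$$

For $x_a<x<x_b$, this forces $\ell(x)W_a'(x)<0$ and $\ell(x)W_b'(x)<0$. That is impossible, since $W_a'(x)>0>W_b'(x)$.

Consequently, all $\chi_i(x,\theta_i)$ equal one function $\chi(x)$. Choose $\alpha$ with $\alpha'(x)=\exp\int_0^x\chi$, and set $\phi_i=p_i(0,\cdot)$. Then $q_i=\phi_i'\alpha'$, so the mixed derivative of $v_i-\phi_i\alpha$ vanishes. This is (b). ∎

## VII. Numerical Examples

*A binary decision.* Let $N=3$, $X=\{0,1\}$, and $v_i=\theta_ix$, so that $d(s)=\mathbf 1\{s<0\}$. Each type takes the values $-1,0,1$ with probabilities $\tfrac14,\tfrac12,\tfrac14$. For reports in the support, an exact solution of (3)–(4) gives

$$t_i=\big(\Lambda(\hat S)-d(\hat S)\big)\big(\hat\theta_i-\hat S/3\big),$$

with $32\Lambda(s)=26,23,16,9,6$ for $s=-2,\dots,2$. The tax is zero at $\hat S=\pm3$. The table lists $96u_i$ for a truthful agent when the other reports sum to $y$.

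| | $y=-2$ | $y=-1$ | $y=0$ | $y=1$ | $y=2$ |
|---|---|---|---|---|---|
| $\theta_i=-1$ | −96 | −90 | −78 | −48 | −36 |
| $\theta_i=0$ | −12 | −9 | 0 | −9 | −12 |
| $\theta_i=1$ | 60 | 48 | 18 | 6 | 0 |
| Mean | −15 | −15 | −15 | −15 | −15 |

The constant last row is the guarantee.

In the order-averaged mechanism of [9], [10], the total cost is a constant plus the Shapley value of the game $C\mapsto\mathbb E[\Phi(S)\mid\theta_C]$. At $\theta_1=0$, the tax of agent 1 then differs by $\tfrac16(\tfrac12-\tfrac38)=\tfrac1{48}$ between $(\theta_2,\theta_3)=(0,0)$ and $(1,-1)$. That tax tells agent 1 whether the others are indifferent or disagree. The tax above does not.

*Average consensus.* For $v_i=(x-\theta_i)^2$ and zero-mean priors of finite variance, the price $\Lambda(s)=-s/N$ yields $t_i=d\,(\hat\theta_i-d)$. A truthful agent has $u_i=\theta_i^2-\theta_id$, whose mean is $(1-1/N)\mathbb E\theta_i^2$ regardless of the other reports. For the types $(3,2,1,0,-1)$ used in [4], the taxes are $(2,1,0,-1,-2)$. In this quadratic case, the Shapley mechanism gives the same taxes up to constants, so the formula itself is not new.

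## VIII. Conclusions

For independent, finitely supported types and costs affine in the types, one sum is enough for efficiency, exact budget balance, collusion-proofness, and protection of honest agents' expected costs. The taxes are affine, so for integer types they can be settled on the masks that hide the inputs. Among regular scalar tasks with at least three agents, only averaging allows this for all such priors while revealing just the decision. Correlated types, the least tax size on the support of a given prior, and the converse for vector decisions remain open.
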